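# Kolmogorov Widths Determine the Cost of Using Many Reference Solutions in Model Selection

Claude

*Autonomous unpublished manuscript*

## Summary

Model selection fits many related convex models, and each finished fit can serve as a reference solution for later ones. The difficulty is that the best reference is unknown, while updating all of them is expensive. In this study, we determine how many gradient evaluations are needed for **every** finite set of references, up to a factor logarithmic in its size. Let $\delta_N$ be the Kolmogorov $N$-width of the set, and let $k_\varepsilon$ be the least $N\ge1$ with $L\delta_N^2\le\varepsilon N^3$. If the loss is $L$-smooth and some reference is within distance $r$ of a minimizer, the worst-case cost of accuracy $\varepsilon$ in high dimension is $r\sqrt{L/\varepsilon}+k_\varepsilon$, up to that factor. One deterministic algorithm attains this bound without knowing $r$ or the widths. The same quantity governs competition with all convex combinations of the references.

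## Keywords

Model selection, Reference solutions, Warm start, Predictive pattern mining, Safe screening, Oracle complexity, Kolmogorov width

## Introduction

A predictive model is rarely fitted only once. Tuning two regularization parameters by cross-validation (CV) can require thousands of fits. This is particularly costly in predictive pattern mining, where the features are all itemsets, subgraphs or subsequences of the data. Yoshida et al. [1], building on safe pattern pruning (SPP) [2] and gap safe screening [3], showed that such fits often become faster when two earlier solutions are used instead of one. They update both references for $M$ iterations and then keep the one with the smaller duality gap. They leave the choice of $M$ open. Behind it lies a general question: given everything solved so far, how cheaply can the next model be fitted?

There are three established ways to use stored solutions. The first is to select or predict a single starting point. Trade-offs between stored solutions and online iterations are studied in [4].

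The second is to run a solver from each of $k$ references. This competes with the best reference but multiplies the cost by $k$. Srinivas and Blum [5] show that the factor is necessary when the solver is a black box. Portfolios of predictions for combinatorial problems are studied in [6].

The third is to restrict the problem to a subspace that approximates the references, as in reduced basis methods [7]. Its accuracy is limited by their Kolmogorov widths.

Our main contribution is to identify the cost of the best possible first-order method, for each set of references. Compared with knowing the closest reference in advance, the overhead is additive. Up to logarithmic factors it equals an *effective size* $k_\varepsilon$ that depends only on the widths. For references of bounded diameter, $k_\varepsilon=O(\varepsilon^{-1/3})$ however many there are. On a regularization path of bounded length, $k_\varepsilon=O(\varepsilon^{-1/5})$. By comparison, a single start costs order $\varepsilon^{-1/2}$.

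The closest results in optimization concern other kinds of prior information. Acceleration from stored gradients of the *same* objective is analyzed in [8]. The exponent $1/3$ is known from Euclidean-smooth minimization over the $\ell_1$ ball; see [9] for that problem and [10] for recent work on it. Cutting planes are used to exploit low dimension in [11, 12]. To our knowledge, no earlier result determines the complexity for an arbitrary given set of references.

Our algorithm uses accelerated level steps [13] and multiplicative weights [14]. Its main new ingredient is a center whose quality is controlled by the widths. This center interpolates between the centerpoint theorem [15] and its dimension-free version [16], and we construct it by the leverage reweighting of [17]. The lower bound uses the standard device of smoothing a maximum of affine functions [18].

## Results

### Notations

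We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. Logarithms are natural unless a base is shown. The letters $c,C$ without subscripts, and the constants in $O(\cdot)$, denote positive absolute constants.

### Problem Setup: Fitting a Model from Reference Solutions

We minimize $P=f+\Omega$ on $\mathbb R^d$. Here $f$ is convex with $L$-Lipschitz gradient, and $\Omega$ is a known proper closed convex function. We assume that the minimum $P^*$ is attained. A *pass* is one evaluation of $f$ and $\nabla f$. A point $y$ has *accuracy* $\varepsilon$ if $P(y)-P^*\le\varepsilon$.

In predictive pattern mining, $X$ is the pattern occurrence matrix, $\mathcal L$ is a smooth convex loss, and

$$f(\beta)=\min_{\beta_0}\mathcal L(X\beta+\mathbf 1\beta_0),\qquad \Omega(\beta)=\lambda\Big(\|\beta\|_1+\frac\kappa2\|\beta\|^2\Big).\tag{1}$$

We assume that the optimal intercept exists. Then $\nabla f(\beta)=-X^\top\alpha$, where $\alpha=-\nabla\mathcal L(X\beta+\mathbf 1\beta_0)$.

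We are given arbitrary references $\mathcal R=\{\beta^{(1)},\dots,\beta^{(k)}\}$. Suppose that some minimizer $\beta^*$ is within distance $r$ of one of them, and put

$$T=r\sqrt{L/\varepsilon}.$$

An accelerated method started at that reference would use $O(1+T)$ passes.

**Definition 1 (Width and effective size).** Let

$$\delta_N=\min_{V}\max_{j}\operatorname{dist}(\beta^{(j)},V),\qquad k_\varepsilon=\min\{N\ge1:\ L\delta_N^2\le\varepsilon N^3\},$$

where $V$ ranges over affine subspaces of dimension at most $N$.

Since $\delta_{k-1}=0$, we have $k_\varepsilon\le k$.

### Proximal Steps and Affine Lower Bounds

Our algorithms use a pass only through the following standard lemma.

**Lemma 1 (Proximal step).** Let $q^+$ and $\varphi(q)$ be the minimizer and the minimum of

$$x\mapsto f(q)+\langle\nabla f(q),x-q\rangle+\tfrac L2\|x-q\|^2+\Omega(x),$$

and let $g=L(q-q^+)$. Then $P(q^+)\le\varphi(q)$, and for all $x$,

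$$P(x)\ge\ell(x):=\varphi(q)+\langle g,x-q\rangle+\frac{\|g\|^2}{2L}.$$

Indeed, the minimized function lies between $P(x)$ and $P(x)+\frac L2\|x-q\|^2$. By strong convexity it is also at least $\varphi(q)+\frac L2\|x-q^+\|^2$.

We let $U$ be the smallest value $\varphi(q)$ seen so far, and call the corresponding point $y=q^+$ the *incumbent*. One initial pass defines them. Always $\ell(y)\le P(y)\le U$. If $g=0$, then $q^+$ is optimal and we stop, so we assume $g\ne0$.

For problem (1), $q_j^+$ can be nonzero only if $q_j\ne0$ or $|x_{:j}^\top\alpha|>\lambda$. The latter patterns are found by one traversal of the pattern tree, pruned by the SPP score with radius zero. Thus Theorem 1 below also bounds the number of traversals.

### A Center for Points near a Subspace

Each reference will propose a point at which it would like the gradient to be evaluated. The next lemma replaces all proposals by one point.

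**Lemma 2 (Width-adaptive center).** Consider finitely many points $q_i\in\mathbb R^d$, scales $\tau_i\in(0,1]$ and positive probabilities $p_i$. Let $m\ge1$ be an integer and $\sigma>0$. A deterministic procedure either reports failure or returns a point $q$ such that

$$\sum_ip_i\min\left\{\Big(\frac14+\frac{\langle a,q_i-q\rangle}{\tau_i}\Big)_+,\ 6m\right\}\ge\frac1{16}\qquad\text{whenever }\|a\|\le1/\sigma.\tag{2}$$

It does not fail if some affine subspace $W$ of dimension at most $m-1$ satisfies $\operatorname{dist}(q_i,W)\le\tau_im\sigma$ for all $i$.

The procedure and the proof are given in Note S1. The procedure does not need to know $W$.

Without the truncation at $6m$, a weighted mean would satisfy (2). However, all the benefit of a pass could then go to one reference of negligible weight. The truncation prevents this. Its level is the *larger* of the dimension and the scaled distance, up to a constant, rather than their product.

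### Shared Updates of Multiple Reference Solutions

The algorithm takes $\mathcal R$, $L$ and $\varepsilon$ as input. It performs runs with $m=1,2,4,\dots$, keeping $y$ and $U$ between runs. A run uses

$$H=\lceil m\log(2km)\rceil,\qquad E=\frac{H\varepsilon}2,\qquad\sigma^2=\frac E{2L}.$$

A run maintains *candidates*. Candidate $i$ belongs to one reference. It has a point $u_i$, initially that reference, and a weight, initially $1$. It also has a level $v_i$, which is a guessed upper bound on $P^*$. There are two stages.

- **Stage 1** has one candidate per reference. Its levels move with $U$.
- **Stage 2** starts afresh with $H$ candidates per reference. Their levels are fixed at $U_0-l\varepsilon/2$ for $l=1,\dots,H$, where $U_0$ is the value of $U$ when the stage starts.

Each stage repeats the following round $513H$ times, or until no candidate remains.

1. Put $e_i=E$ in Stage 1 and $e_i=U-v_i$ in Stage 2. Put $\tau_i=e_i/E$ and $q_i=y+\tau_i(u_i-y)$. Apply Lemma 2 with the normalized weights to obtain $q$. If it fails, end the run.
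2. Make one pass at $q$. Put $U'=\min\{U,\varphi(q)\}$ and $\Delta=U-U'$.
3. In Stage 1, put $v_i=U'-E$ and $c_i=0$. In Stage 2, put $c_i=E\Delta/e_i^2$.
4. Let $u_i'$ be the projection of $u_i$ onto $\{x:\ell(x)\le v_i\}$. Multiply the weight of candidate $i$ by $\exp(-G_i/(3m))$, where its *gain* is
$$G_i=c_i+\|u_i'-u_i\|^2/\sigma^2.$$
5. Update $y$, $U$ and the $u_i$. Delete candidate $i$ if $U-v_i<\varepsilon/2$, or if $u_i$ is farther than $m\sigma/2$ from its reference.

**Theorem 1 (Upper bound).** For every $\mathcal R$, the incumbent has accuracy $\varepsilon$ after

$$O\Big(T+(k_\varepsilon+\sqrt T)\log(2k)\Big)$$

passes.

The proof is given in Note S2. Every pass updates all candidates, so there is no counterpart of the parameter $M$. The algorithm can also use far fewer than $k$ passes, which is what evaluating each reference once would cost.

### Optimality for Every Set of References

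The next theorem applies to any given references, with no assumption on their arrangement.

**Theorem 2 (Lower bound).** Fix $\mathcal R$, $L$ and $\varepsilon$, and let $\Omega=0$. Suppose that a possibly randomized method makes at most $Q$ passes. Suppose also that it reaches accuracy $\varepsilon$ with probability at least $1/2$ on every $L$-smooth convex function with a minimizer in $\mathcal R$. Then

$$Q\ge k_\varepsilon/48-2.$$

The proof is given in Note S3.

The term $T$ is necessary by a classical bound, whose exact form is due to Drori [19]. If $d\ge N+1$, every deterministic method with $N$ passes has error at least $cLr^2/(N+1)^2$ on some $L$-smooth convex function with a minimizer within $r$ of a prescribed point. Taking that point to be $\beta^{(1)}$ gives our main conclusion.

**Corollary 1 (Cost of a set of references).** Let $Q^*$ be the least number of passes with which a deterministic method can guarantee accuracy $\varepsilon$ whenever a minimizer is within $r$ of $\mathcal R$. The method may be designed for this $\mathcal R$ and $r$. If $d\ge T+1$, then

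$$c\,(T+k_\varepsilon)-2\ \le\ Q^*\ \le\ C\,(T+k_\varepsilon)\log(2k).$$

The logarithm cannot be dropped. The remark in Note S3 gives references with $k_\varepsilon=1$ and $T=0$ that require $\log_2k-2$ passes.

### Reference Solutions for Model Selection

#### Multiple hyperparameters

**Corollary 2.** The effective size satisfies the following bounds, independently of $k$.

| Arrangement of the references | Bound on $k_\varepsilon-1$ |
|---|---|
| In a ball of radius $R$ | $(LR^2/\varepsilon)^{1/3}$ |
| On a path or tree of total length $R$ | $(LR^2/\varepsilon)^{1/5}$ |
| In the image of an $R$-Lipschitz map on $([0,1]^h,\ell_\infty)$ | $(LR^2/\varepsilon)^{h/(3h+2)}$ |

*Proof.* In the first case, $\delta_N\le R$. In the second, take $N+1$ equally spaced points on a closed walk of length $2R$ through the tree. Their affine hull gives $\delta_N\le R/N$. In the third, take the images of the cell centers of a grid with $\lfloor N^{1/h}\rfloor$ cells per side. This gives $\delta_N\le RN^{-1/h}$. Now apply Definition 1. ∎

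For Elastic Net solutions that depend Lipschitz continuously on $(\lambda,\kappa)$, the exponent is $1/4$. Refining the hyperparameter grid changes the resulting pass bound only through $\log k$.

#### Cross-validation and combinations of references

In CV, a natural guess for the next solution is the previous solution of the same fold, plus the corresponding change in the full-data solution. This guess has the form $\beta^{(i)}+\beta^{(j)}-\beta^{(l)}$, as does linear extrapolation along a path.

We may add *all* such points to $\mathcal R$. There are at most $k^3$ of them, and each width grows by a factor of at most $3$. Hence $k_\varepsilon$ also grows by a factor of at most $3$. Theorem 1 therefore holds with $r$ measured from the best such combination.

Arbitrary convex combinations cost only logarithmically more.

**Theorem 3 (Convex hull).** Let $R$ be the diameter of $\mathcal R$. Suppose that a minimizer is within a known distance $r$ of $\operatorname{conv}\mathcal R$. Then a deterministic method reaches accuracy $\varepsilon$ in

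$$O\Big(T+k_\varepsilon\log\big(2k+R\sqrt{L/\varepsilon}\big)\Big)$$

passes.

The proof is given in Note S4. This method uses exact moments of log-concave distributions, and we bound only its number of passes. Theorems 2 and 3 determine, up to logarithms, the complexity of smooth convex minimization when a minimizer is known to lie in any given polytope.

#### Safe screening

Safe screening and pruning require a feasible pair with a small duality gap. The following proposition supplies one, together with a computable stopping test.

**Proposition 1 (Duality gap).** Consider (1) with $\mathcal L\ge0$. From a point of accuracy $\varepsilon$, and for any integer $J\ge1$, a further $O(J)$ passes produce a feasible pair $(\beta,\tilde\alpha)$ with duality gap at most $CP(\beta)\sqrt{L\varepsilon}/(\lambda J)$.

The proof is given in Note S5. Applying it with $J=H$ after each run changes the bound in Theorem 1 by a constant factor.

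## Discussion

Updating references separately creates a trade-off between their number and the work per iteration. Sharing each gradient removes this trade-off in the number of passes. What remains is the cost of distinguishing the references, and Theorems 1 and 2 show that their widths determine it. In this model, it is nearly optimal to retain every solution computed during model selection.

The results have several limitations. They count passes, not the tree nodes visited within a pass. The lower bounds concern all smooth convex objectives, so a method that exploits the particular form of (1) might do better. Our constants are large, and the center requires repeated linear solves. We report no experiments, and a practical implementation remains to be developed.

## Supplemental information

- Note S1. Proof of Lemma 2
- Note S2. Proof of Theorem 1
- Note S3. Proof of Theorem 2
- Note S4. Proof of Theorem 3
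- Note S5. Proof of Proposition 1

## Note S1: Proof of Lemma 2

For numbers $w_i\in(0,1]$, define a positive definite quadratic form on affine functions $\psi$, and the associated leverages, by

$$\mathcal Q(\psi)=\sum_ip_i\frac{w_i^2\psi(q_i)^2}{\tau_i^2}+m\sigma^2\|\nabla\psi\|^2,\qquad \rho_i=\frac{w_i^2}{\tau_i^2}\max_{\psi\ne0}\frac{\psi(q_i)^2}{\mathcal Q(\psi)}.$$

**The procedure.** Start with all $w_i=1$. While some $\rho_i>16m$, halve that $w_i$. Report failure if the indices with $w_i=1$ ever have total probability below $1/2$. Otherwise return

$$q=\frac{\sum_ip_iw_iq_i/\tau_i}{\sum_ip_iw_i/\tau_i}.$$

**Termination.** Suppose that there are $I$ points, with diameter $B$. Before each halving, some index has $w_i=1$ and $p_i\ge1/(2I)$. Comparing with that point gives, for every $j$,

$$|\psi(q_j)|\le(\sqrt{2I}+B/\sigma)\sqrt{\mathcal Q(\psi)}.$$

Thus $w_j$ is halved at most $1+\log_2((\sqrt{2I}+B/\sigma)/\tau_j)$ times. Recomputing the leverages takes one matrix inversion.

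**No failure when $W$ exists.** The affine functions vanishing on $W$ form a subspace $\mathcal N$ of codimension at most $m$. Extend a $\mathcal Q$-orthonormal basis of $\mathcal N$ to one of the whole space. Then $\rho_i$ is the sum of $w_i^2\psi(q_i)^2/\tau_i^2$ over this basis.

Each basis function outside $\mathcal N$ contributes at most $1$ to $\sum_ip_i\rho_i$. Those in $\mathcal N$ together contribute to $\rho_i$ at most

$$\max_{0\ne\psi\in\mathcal N}\frac{\psi(q_i)^2}{\tau_i^2\mathcal Q(\psi)}\le\frac{\operatorname{dist}(q_i,W)^2}{\tau_i^2m\sigma^2}\le m.$$

Hence $\sum_ip_i\rho_i\le2m$ at all times.

Halving $w_i$ decreases $\mathcal Q$. It therefore divides $\rho_i$ by at most $4$ and decreases no other leverage. Consequently every index with $w_i<1$ has $\rho_i>4m$. Such indices have total probability below $1/2$, so the procedure does not fail.

**Proof of (2).** Put $t_i=\langle a,q_i-q\rangle/\tau_i$ and $s_i=w_it_i$, and let $Y_i$ be the minimum in (2). Write $\mathbb E$ for averaging with the $p_i$. By the choice of $q$, $\mathbb Es=0$. Put

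$$\mu=\mathbb Es_+=\mathbb Es_-,\qquad\bar s=\max_i|s_i|.$$

Apply $\rho_i\le16m$ to $\psi(x)=\langle a,x-q\rangle$. This gives

$$\bar s^2\le16m(\mathbb Es^2+m)\le32m\mu\bar s+16m^2,$$

so $\bar s\le32m\mu+4m$.

If $\mu\le1/16$, use $Y_i\ge1/4-(s_i)_-$ for the indices with $w_i=1$, and $Y_i\ge0$ for the others. This gives $\mathbb EY\ge1/8-\mu\ge1/16$.

If $\mu>1/16$, then $\bar s\le96m\mu$. Hence

$$Y_i\ge\min\{(s_i)_+,6m\}\ge\frac{(s_i)_+}{16\mu},$$

and again $\mathbb EY\ge1/16$. ∎

## Note S2: Proof of Theorem 1

We first show that every round reduces the total weight.

**Lemma 3.** Each completed round multiplies the total weight by at most $1-1/(192m)$.

*Proof.* Put $z_i=\langle g,q_i-q\rangle/\tau_i$ and $\Gamma=\sigma\|g\|$. We claim that

$$\ell(u_i)-v_i\ge e_i(1-c_i)+\Gamma^2/e_i+z_i.\tag{3}$$

Since $\varphi(q)\ge U'$, we have

$$\ell(q_i)\ge U'+\frac{\|g\|^2}{2L}+\tau_iz_i.$$

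In Stage 1, this is (3), because $q_i=u_i$ and $\Gamma^2/E=\|g\|^2/(2L)$. In Stage 2, also $\ell(q_i)\le(1-\tau_i)U+\tau_i\ell(u_i)$. Therefore

$$\ell(u_i)-U\ge\frac{\|g\|^2/(2L)-\Delta}{\tau_i}+z_i=\frac{\Gamma^2}{e_i}-e_ic_i+z_i.$$

Adding $e_i=U-v_i$ gives (3).

Let $\bar e=0$ in Stage 1 and $\bar e=\sqrt{2E\Delta}$ in Stage 2, so that $c_i=\bar e^2/(2e_i^2)$. Put $B=\max\{\bar e,\Gamma\}$ and $t_i=z_i/B$. The projection formula gives

$$G_i=c_i+\frac{(\ell(u_i)-v_i)_+^2}{\Gamma^2}\ge c_i+\frac{(\ell(u_i)-v_i)_+^2}{B^2}.$$

If $e_i\ge\bar e$, then $c_i\le1/2$ and $e_i/2+\Gamma^2/e_i\ge B/2$. By (3),

$$G_i\ge(1/2+t_i)_+^2\ge(1/4+t_i)_+.$$

If $e_i<\bar e$, then $c_i>1/2$, and (3) gives $\ell(u_i)-v_i\ge B(t_i-c_i)$. Using $x_+^2\ge x-1/4$,

$$G_i\ge c_i+(t_i-c_i)_+^2\ge\max\{1/2,\ t_i-1/4\}.$$

In both cases $G_i\ge Y_i/2$, where $Y_i=\min\{(1/4+t_i)_+,6m\}$.

Since $\|g/B\|\le1/\sigma$, Lemma 2 gives $\sum_ip_iY_i\ge1/16$. As $e^{-x}\le1-x/2$ on $[0,1]$,

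$$\sum_ip_ie^{-G_i/(3m)}\le1-\frac{\sum_ip_iY_i}{12m}\le1-\frac1{192m}.$$

Deletions only reduce the total further. ∎

*Proof of Theorem 1.* Call a run *good* if

$$m\ge4k_\varepsilon,\qquad m\ge6\sqrt T,\qquad H\ge2T.$$

In a good run, $H\ge m$. From $\sigma^2=H\varepsilon/(4L)$ and Definition 1, we obtain

$$\delta_{k_\varepsilon}\le k_\varepsilon\sigma\le m\sigma/2,\qquad r^2/\sigma^2\le H,\qquad2r\le m\sigma/2.\tag{4}$$

**The center never fails in a good run.** Let $V$ attain $\delta_{k_\varepsilon}$, and let $W$ be the affine hull of $V$ and the current $y$. Its dimension is at most $k_\varepsilon+1\le m-1$. By (4) and the deletion rule,

$$\operatorname{dist}(q_i,W)=\tau_i\operatorname{dist}(u_i,W)\le\tau_im\sigma.$$

**No candidate survives a stage with total gain at most $2H$.** If such a candidate survives $J$ rounds, Lemma 3 gives

$$e^{-2H/(3m)}\le kH\,e^{-J/(192m)}.$$

Since $kH\le(2km)^2$, it follows that

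$$J\le128H+192m\log(kH)\le512H.$$

A stage with a surviving candidate lasts $513H$ rounds, which is a contradiction.

**Valid candidates move little.** Consider a candidate whose reference is within $r$ of $\beta^*$ and whose level is always at least $P^*$. All its half-spaces contain $\beta^*$, so

$$\|u_i'-\beta^*\|^2\le\|u_i-\beta^*\|^2-\|u_i'-u_i\|^2.$$

By (4), its projections contribute at most $H$ to its total gain. It also stays within $2r$ of its reference, so it is never deleted for its distance.

**Stage 1 ends with $U-P^*\le E$.** Otherwise all levels used in that stage exceed $P^*$. The candidate just described then survives with total gain at most $H$, which is impossible.

**Stage 2 ends with $U-P^*\le\varepsilon$.** Suppose not. Then $\varepsilon<U_0-P^*\le E$, so one of the levels satisfies $P^*\le v_i<P^*+\varepsilon/2$. Take the candidate with this level and a reference within $r$ of $\beta^*$. It always has $U-v_i>\varepsilon/2$, so it survives. Summing over rounds,

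$$\sum c_i\le E\sum\left(\frac1{U'-v_i}-\frac1{U-v_i}\right)\le\frac{2E}\varepsilon=H.$$

Its total gain is at most $2H$, which is again impossible.

**Counting passes.** A run makes at most $1026H$ passes. Since $m$ doubles, the total through the first good run is $O(H)$ for that run's $H$.

The preceding run was not good. If it violated $H\ge2T$, the present run has $H=O(T)$, since doubling $m$ multiplies $H$ by at most $4$. Otherwise $m\le\max\{8k_\varepsilon,12\sqrt T\}$. Using $k_\varepsilon\le k$ and $\sqrt T\log(2+T)=O(1+T)$, we obtain

$$H=O\big(T+(k_\varepsilon+\sqrt T)\log(2k)\big).\qquad∎$$

## Note S3: Proof of Theorem 2

We may assume $k_\varepsilon>96$. Put $N=k_\varepsilon-1$, $\delta=\delta_N$ and $\nu=\lfloor N/6\rfloor$. By minimality of $k_\varepsilon$, we have $L\delta^2>\varepsilon N^3$.

**A wide simplex of references.** Choose references $z_1,\dots,z_\nu$ that span a simplex of largest $(\nu-1)$-dimensional volume. This volume is positive because $\delta>0$. Each $z_i$ is at distance at least $\delta_{\nu-2}\ge\delta$ from the affine hull of the others. Otherwise, replacing it by the reference farthest from that hull would increase the volume.

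Let $b_i(x)$ be the barycentric coordinates of the orthogonal projection of $x$ onto the affine hull of the simplex. These affine functions satisfy

$$\sum_ib_i=1,\qquad b_i(z_j)=0\ \ (i\ne j),\qquad\|\nabla b_i\|\le1/\delta.$$

**The objectives.** Let $\xi_1,\dots,\xi_\nu$ be independent exponential variables of mean $1$. Put

$$s=\frac{L\delta^2}{32\nu^2},\qquad\omega=\frac{2s^2}{L\delta^2}=\frac s{16\nu^2},\qquad\pi_i(x)=s\,b_i(x)-\nu\omega\xi_i.$$

Define

$$h(x)=\max\{0,\pi_1(x),\dots,\pi_\nu(x)\},\qquad f(x)=\min_z\Big\{h(z)+\frac L2\|z-x\|^2\Big\}.$$

Let $f_J$ be defined in the same way with the piece $\pi_J$ omitted. These Moreau envelopes are convex, $L$-smooth and nonnegative. Moreover $f_J(z_J)=0$, so $f_J$ has a minimizer in $\mathcal R$.

All pieces are $(s/\delta)$-Lipschitz, which has two consequences.

- We have $f\ge h-s^2/(2L\delta^2)=h-\omega/4$.
- The minimizing $z$ is within $s/(L\delta)$ of $x$, for any subset of the pieces. Hence pieces lying more than $\omega$ below a retained piece at $x$ can be omitted without changing $f(x)$ or $\nabla f(x)$.

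By Markov's inequality, the average of the $\xi_i$ is at most $8$ with probability at least $7/8$. On this event, averaging the pieces gives $h\ge s/(2\nu)$ everywhere. Thus

$$f\ge\frac s{4\nu}=\frac{L\delta^2}{128\nu^3}>\varepsilon\quad\text{everywhere}.\tag{5}$$

**Each pass discloses few pieces.** Run the method on $f$, and treat its output as one more query. At a query $q$, let $Y$ be the largest value $\pi_i(q)$ among the undisclosed pieces, if any remain. Disclose the index and the variable $\xi_i$ of every such piece with $\pi_i(q)\ge Y-\omega$. The disclosed pieces determine the answer to the query.

Conditionally on all disclosures and on the method's randomness, the undisclosed $\xi_i$ are independent. Each is a known constant plus an exponential variable of mean $1$. This follows by induction from memorylessness, because each query only imposes a further lower bound on each undisclosed variable.

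Now condition also on $Y$ and on the index attaining it. Every other undisclosed value $\pi_i(q)$ is a known number at most $Y$, minus $\nu\omega$ times such an exponential variable. It is therefore disclosed with probability at most $1/\nu$. Each query thus discloses at most two pieces in expectation.

**Conclusion.** Suppose that $Q+1\le\nu/8$, and choose $J$ uniformly and independently. Piece $J$ is disclosed with probability at most $2(Q+1)/\nu\le1/4$. If it is not disclosed, the runs on $f$ and $f_J$ coincide, and so do the values of these functions at the output.

By (5), the method fails on $f_J$ with probability at least $5/8$. The same then holds for some fixed $J$ and $\xi$, which contradicts the hypothesis. Hence $Q+1>\nu/8\ge(k_\varepsilon-6)/48$. ∎

*Remark.* Let $\mathcal R=\{1,\dots,k\}\subset\mathbb R$, so that $k_\varepsilon=1$. Against a deterministic method, start with $h=0$ and $I_0=\mathcal R$.

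At the $t$-th query $q$, let $I_t$ be the larger of the two parts of $I_{t-1}$ lying at distance at least $1$ to the left and to the right of $q$. Add to $h$ an affine piece of absolute slope $s_t=L(2k+1)^{-t}$ that vanishes at the nearest end of $I_t$ and is positive at $q$. Answer with the Moreau envelope.

The minimizing point $z$ has $\operatorname{dist}(z,I_t)\ge1/2$. Each later piece is at most

$$s_{t+1}(\operatorname{dist}(z,I_t)+k)\le s_t\operatorname{dist}(z,I_t)\le h(z)$$

at $z$, so the answers remain consistent. The value at $q$ is at least $s_t/2$, whereas every remaining reference has value $0$. Finally, $|I_t|+2\ge(k+2)/2^t$. Counting the output as a query, accuracy $\varepsilon<L(2k+1)^{-k}/2$ requires at least $\log_2k-2$ passes.

## Note S4: Proof of Theorem 3

We use two published results.

**(F1)** Let $Z$ be a real log-concave variable with standard deviation $s>0$. Then $\Pr(Z\ge\mathbb EZ)\ge1/e$, its density is at most $1/s$, and $\Pr(|Z-\mathbb EZ|>ts)\le e^{1-t}$ for $t\ge0$ [20, Section 5].

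**(F2)** For compact convex $K\subset\mathbb R^p$, put $\mathcal W(K)=(2\pi)^{-p/2}\int e^{-\operatorname{dist}(x,K)^2/2}dx$. Then $\log\mathcal W(K)\le\mathbb E\max_{x\in K}\langle G,x\rangle$, where $G$ is standard Gaussian [21].

Put $K=\operatorname{conv}\mathcal R$ and

$$H=\Big\lceil T+k_\varepsilon\Big(1+\log(1+R\sqrt{L/\varepsilon})+\sqrt{2\log k}\Big)\Big\rceil,\qquad\sigma^2=H\varepsilon/L.$$

**The initial density.** The method maintains a log-concave density $\pi$. Initially $\pi(x)\propto\exp(-\operatorname{dist}(x,K)^2/(2\sigma^2))$, a density also used in universal coding [22]. For the analysis, let $\nu=N(\beta^*,\sigma^2I)$. Bounding $\operatorname{dist}(x,K)$ by the distance to the point of $K$ nearest $\beta^*$ gives

$$\mathrm{KL}(\nu\|\pi)\le\log\mathcal W(K/\sigma)+\frac{r^2}{2\sigma^2}.$$

Let $V$ attain $\delta_{k_\varepsilon}$, and place the origin in $V$. Then $K$ lies in the product of a cube of side $R$ in $V$ and the convex hull of $k$ vectors of norm at most $\delta_{k_\varepsilon}\le k_\varepsilon\sigma$ in $V^\perp$.

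The functional $\mathcal W$ is monotone and multiplicative over orthogonal products. It is at most $1+l$ on an interval of length $l$. By (F2),

$$\mathrm{KL}(\nu\|\pi)\le k_\varepsilon\log(1+R/\sigma)+k_\varepsilon\sqrt{2\log k}+T/2\le H.$$

**One step.** Start with $A=0$. Let $a>0$ solve $a^2=(A+a)/(80L)$, let $u$ be the mean of $\pi$, and make a pass at

$$q=\frac{Ay+au}{A+a}.$$

Define $U'$ and $\Delta$ as before, and put

$$b(x)=\frac{a(\ell(x)-U')}{\sigma^2},\qquad h=\frac{a\|g\|}\sigma,\qquad p=\frac{A\Delta}{\sigma^2}.$$

Since $\ell$ is affine, $\ell(y)\le U$ and $\ell(q)\ge U'+\|g\|^2/(2L)$, we have

$$p+\mathbb E_\pi b\ge40h^2.\tag{6}$$

Under $\nu$, the variable $b$ is Gaussian with variance $h^2$ and mean at most $-a(U'-P^*)/\sigma^2\le0$.

We track the potential

$$\Phi=\mathrm{KL}(\nu\|\pi)+A(U-P^*)/\sigma^2\ge0.$$

Replacing $\pi$ by the density proportional to $\pi e^{-w}$ changes the divergence by $\mathbb E_\nu w+\log\mathbb E_\pi e^{-w}$. It preserves log-concavity if $w$ is convex. Let $s$ be the standard deviation of $b$ under $\pi$. We update the incumbent and distinguish three cases.

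*Case 1: $s\le1/2$.* Use $w=b$, and increase $A$ by $a$. The tail bound in (F1) gives $\mathbb E_\pi e^{|b-\mathbb E_\pi b|}\le1+e<4$. Hence $\Phi$ increases by at most $\log4-\mathbb E_\pi b-p$, which is at most $\log4$ by (6).

*Case 2: $s>1/2$ and $p\ge1/40$.* Keep $\pi$ and $A$. Then $\Phi$ decreases by $p\ge1/40$.

*Case 3: $s>1/2$ and $p<1/40$.* Put $B=\mathbb E_\pi b+1/20$. By (6), $B\ge40h^2+1/40\ge2h$. Keep $A$, and use $w=b_+^2/B^2$. Then

$$\mathbb E_\nu w\le\frac{h^2}{2B^2}\le\frac18.$$

By (F1), $\Pr_\pi(b\ge B)\ge1/e-1/10>1/4$. Therefore $\log\mathbb E_\pi e^{-w}\le-(1-1/e)/4$, and $\Phi$ again decreases by at least $1/40$.

**Counting passes.** Stop after Case 1 has occurred $N=500H$ times. Throughout,

$$\Phi\le H+N\log4\le701H.$$

Since $\Phi\ge0$, the other cases occur at most $40\cdot701H$ times. Each occurrence of Case 1 increases $\sqrt A$ by at least $1/(2\sqrt{80L})$, so finally $A\ge N^2/(320L)$. Thus

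$$U-P^*\le\frac{701H\sigma^2}{A}\le\frac{701\cdot320}{500^2}\,\varepsilon<\varepsilon.$$

The total number of passes is $O(H)$. ∎

## Note S5: Proof of Proposition 1

Started at $y$, the FISTA-G method [23] uses $O(J)$ passes to produce $\beta$ and $\xi\in\partial P(\beta)$ with

$$\|\xi\|^2\le CL(P(y)-P^*)/J^2.$$

Let $\eta=\sqrt{CL\varepsilon}/J$, so that $\|\xi\|_\infty\le\eta$. Let $\alpha$ be the negative loss gradient at $\beta$ with its optimal intercept. Then $\mathbf 1^\top\alpha=0$ and $\zeta:=\xi+X^\top\alpha\in\partial\Omega(\beta)$.

The dual objective is $D(\alpha)=-\mathcal L^*(-\alpha)-\Omega^*(X^\top\alpha)$, subject to $\mathbf 1^\top\alpha=0$. Put $s=\lambda/(\lambda+\eta)$ and $\tilde\alpha=s\alpha$. Then

$$X^\top\tilde\alpha=s\zeta+(1-s)(-\lambda\xi/\eta).$$

Now $\Omega^*$ vanishes on the $\ell_\infty$ ball of radius $\lambda$, and $\mathcal L^*(0)\le0$. Convexity and the Fenchel equality give

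$$D(\tilde\alpha)\ge-s\mathcal L^*(-\alpha)-s\Omega^*(\zeta)=s\big(P(\beta)-\langle\xi,\beta\rangle\big).$$

Finally, $\langle\xi,\beta\rangle\le\eta\|\beta\|_1\le\eta P(\beta)/\lambda$. Hence

$$P(\beta)-D(\tilde\alpha)\le\frac{2\eta P(\beta)}{\lambda+\eta}\le\frac{2\eta P(\beta)}\lambda.\qquad∎$$
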